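# Sharp Limits of Robust Frequent Directions in Parameters and in Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust frequent directions (RFD) approximates a covariance matrix by a low-rank matrix plus a multiple of the identity, and this ridge term halves the error bound of frequent directions. Known space lower bounds hide constant factors, so they cannot tell whether the bound can be lowered again. We determine the constants. When space is counted in real parameters, the factor $1/2$ is optimal among all continuous sketches, in every dimension and at every sketch size. When space is counted in bits, we find the exact high-dimensional rate for every fixed spectrum tending to zero, and we show that a quantized ridge approximation attains it. In the worst case, spectral error $\epsilon$ for a $d\times d$ covariance matrix of trace at most one costs $(0.4983\ldots+o(1))\,d/\epsilon$ bits when $1\ll1/\epsilon\ll d$. Low-rank outputs need $(0.5307\ldots+o(1))\,d/\epsilon$ bits. Thus the ridge saves half of the error per stored row, but only about six percent per stored bit. The first constant also gives the exact memory requirement of one-pass covariance estimation from independent samples.

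## 1. Introduction

Covariance sketching replaces the Gram matrix $A^\top A$ of a large data matrix by a small summary. It underlies many scalable methods for principal component analysis and preconditioned optimization (Woodruff, 2014; Yang et al., 2026). Among deterministic methods, the standard one is frequent directions (FD) (Liberty, 2013; Ghashami et al., 2016). With sketch size $m$, it stores about $md$ real numbers and has spectral error at most $\|A\|_F^2/m$.

Luo et al. (2019) introduced robust frequent directions (RFD), which adds a ridge $\alpha I$ to the output of FD and reduces the bound to $\|A\|_F^2/(2m)$. They also showed that each update is optimal among matrices of this form. One extra scalar therefore gains a factor of two, and it is natural to ask what a diagonal term, a richer family or a different use of the memory would gain.

Existing lower bounds do not answer this question. Ghashami et al. (2016) proved that $\Omega(md)$ bits are necessary, using a packing of subspaces due to Kapralov and Talwar (2013). Hinrichs et al. (2017) determined the entropy numbers of Schatten classes up to constants. Neither result distinguishes FD from RFD.

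We first count real parameters. We prove that no continuous sketch with fewer than $md-m(m-1)/2$ parameters improves the factor $1/2$. This threshold is exact, and it allows $d-m-1$ more parameters than RFD uses. Continuity can be dropped for methods that, like RFD, control their error by adding up the errors of single updates.

We then count bits and place no restriction on the sketch. Our main result is that describing a matrix with eigenvalues $\lambda_1,\lambda_2,\dots$ to spectral error $\epsilon<\lambda_1/2$ takes
$$
\frac d2\,\min_{0\le\alpha<\epsilon}\ \sum_{i:\ \lambda_i>\epsilon+\alpha}\log_2\frac{\lambda_i(\lambda_i-2\alpha)}{\epsilon^2-\alpha^2}+o(d)
$$
bits. The optimal code, which we call *quantized ridge approximation* (QRA), shrinks eigenvalues by $2\alpha$ and adds back $\alpha I$, just as RFD does. Hence the output format of RFD is optimal for every such spectrum. Its allocation of the error is not: RFD spends the whole error bound on the ridge, while in the worst case the optimal code spends about a third.

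Several ingredients are classical. Topological lower bounds for continuous approximation go back to the theory of widths (Stesin, 1975; DeVore et al., 1989). Our quantizer uses random spherical codes (Wyner, 1967), and the flat-spectrum case of our lower bound is a form of the $\sin2\theta$ theorem of Davis and Kahan (1970). Exact rates for matrix quantization are known under mean squared error (Ordentlich and Polyanskiy, 2024), and matrices of fixed spectrum have been studied at fine resolution in fixed dimension (Hayden et al., 2026). The unquantized ridge approximation was studied by Zhang (2014). Our main technical contribution is a sharp bound on the fraction of matrices with a given spectrum that lie in an arbitrary spectral-norm ball.

Section 2 fixes notation and recalls RFD. Sections 3 and 4 treat real parameters and bits, respectively. Section 5 applies QRA to streaming estimation, and Section 6 concludes. All proofs are in the appendices.

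## 2. Notation and Preliminaries

We write $\|\cdot\|$ for the spectral and Euclidean norms, and $[A]_k$ for a best rank-$k$ approximation of $A$. The space of real symmetric $d\times d$ matrices is $\mathbb S^d$, and
$$
\mathcal D_d=\{M\in\mathbb S^d: M\succeq0,\ \operatorname{tr}M\le1\}.
$$
All estimates are symmetric, since symmetrizing cannot increase the error. The positive semidefinite matrices of rank at most $m$ form a set of dimension
$$
N_m=md-m(m-1)/2 .
$$
For $\mathcal K\subset\mathbb S^d$, let $\mathcal N(\mathcal K,\epsilon)$ be the least number of closed spectral-norm balls of radius $\epsilon$ that cover $\mathcal K$, with arbitrary centers. Then $\lceil\log_2\mathcal N\rceil$ is the optimal sketch size in bits. We write $\mathcal N_f$ when the centers must have rank at most $f$. Asymptotic notation refers to $d\to\infty$.

### 2.1 Robust Frequent Directions

Let $A$ have rows $a_1^\top,\dots,a_T^\top$. Starting from $G_0=0$ and $\alpha_0=0$, RFD computes
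$$
G_t=(G_{t-1}+a_ta_t^\top-\delta_tI)_+,\qquad \alpha_t=\alpha_{t-1}+\delta_t/2,\qquad \widehat M_t=G_t+\alpha_tI .
$$
Here $\delta_t$ is the $m$-th largest eigenvalue of $G_{t-1}+a_ta_t^\top$, and $(\cdot)_+$ replaces negative eigenvalues by zero. The matrix $G_t$ is the FD estimate. It has rank less than $m$, and $0\preceq A^\top A-G_T\preceq(\|A\|_F^2/m)I$. Theorem 3 of Luo et al. (2019) and its proof give, for every $0\le k<m$,
$$
\|A^\top A-\widehat M_T\|\le\sum_{t=1}^T\|\widehat M_t-\widehat M_{t-1}-a_ta_t^\top\|\le\frac{\|A-[A]_k\|_F^2}{2(m-k)}. \tag{1}
$$
The estimate is continuous in $A$ and ranges over a set of dimension at most $N_{m-1}+1$.

## 3. Sketches with Real Parameters

A lower bound on the number of real parameters needs some hypothesis, because a finite net has dimension zero. We consider two properties of RFD, and show that either one forces the factor $1/2$.

### 3.1 Continuous Sketches

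**Theorem 1.** *Let $1\le m\le d$, and let $A\mapsto\widehat M(A)\in\mathbb S^d$ be defined on the $m\times d$ matrices with $\|A\|\le1$. Suppose that one of the following holds:*

*(a) $\widehat M=\psi\circ\phi$, where $\phi$ is a continuous map into $\mathbb R^N$ with $N<N_m$ and $\psi$ is arbitrary;*

*(b) $\widehat M$ is continuous and its range has Hausdorff dimension less than $N_m$.*

*Then $\sup_A\|A^\top A-\widehat M(A)\|\ge1/2$.*

These inputs satisfy $\|A-[A]_k\|_F^2\le m-k$. Hence the factor $1/2$ in (1) cannot be reduced for any single value of $k$.

The theorem also determines the entire tradeoff. Consider inputs with $\|A\|_F\le1$ and continuous estimators whose range has dimension at most $N$. Their best worst-case error is
$$
\frac1{2m}\qquad\text{whenever}\qquad N_{m-1}\le N<N_m .
$$
The lower bound is Theorem 1 after rescaling by $m^{-1/2}$. The upper bound is attained by $G_T+I/(2m)$.

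### 3.2 Stepwise Sketches

RFD re-approximates its estimate within a fixed family after each row, and its analysis sums the resulting errors. The next theorem applies to every method of this kind, including discontinuous ones.

**Theorem 2.** *Let $\mathcal F\subset\mathbb S^d$ be a semialgebraic set of dimension less than $N_m$ that contains $0$ and is closed under adding real multiples of $I$. Let a deterministic rule choose $\widehat M_t\in\mathcal F$ as a function of $a_1,\dots,a_t$, with $\widehat M_0=0$. For every $c<1/2$ there is an input $A$ such that*
$$
\sum_t\|\widehat M_t-\widehat M_{t-1}-a_ta_t^\top\|>\frac cm\|A\|_F^2 .
$$

For example, $\mathcal F$ may consist of low-rank matrices plus diagonal, banded or Toeplitz matrices. The bound depends only on the dimension of the family.

## 4. Quantized Ridge Approximation

We now allow arbitrary sketches and measure their size in bits. For $k\ge1$, the bound (1) demands exact recovery of rank-one inputs, which no finite code provides. We therefore study additive error, first for a given spectrum and then for all of $\mathcal D_d$.

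### 4.1 The Algorithm

Let $u$ and $v$ be unit vectors whose angle has squared sine $s$. On a plane containing them, $\lambda uu^\top-(\lambda-2\alpha)vv^\top$ has trace $2\alpha$ and determinant $-\lambda(\lambda-2\alpha)s$. Its eigenvalues there are
$$
\alpha\pm\sqrt{\alpha^2+\lambda(\lambda-2\alpha)s}. \tag{2}
$$
After the ridge is subtracted, the error is at most $\epsilon$ as soon as $\lambda(\lambda-2\alpha)s\le\epsilon^2-\alpha^2$. RFD corresponds to the endpoint $\alpha=\epsilon$, which leaves no room for an angular error. QRA takes a smaller ridge and stores each direction only as accurately as (2) requires. It uses independent uniform unit vectors $z_{ij}\in\mathbb R^d$, shared by the encoder and the decoder.

---

**Algorithm 1** Quantized Ridge Approximation

1. **Input:** $M=\sum_{i=1}^r\lambda_iu_iu_i^\top$ with $\lambda_i\ge0$ and $\|u_i\|=1$, and parameters $0\le\alpha<\epsilon$.
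2. **For** each $i$ with $\lambda_i>\epsilon+\alpha$:
   - set $s_i=(\epsilon^2-\alpha^2)/(\lambda_i(\lambda_i-2\alpha))$;
   - find the first index $j_i$ with $\langle z_{ij_i},u_i\rangle\ge\sqrt{1-s_i}$;
   - store $\lambda_i$ and $j_i$.
3. **Output:** $\widehat M=\alpha I+\sum_{i\text{ stored}}(\lambda_i-2\alpha)z_{ij_i}z_{ij_i}^\top$.

---

The search takes time exponential in $d$, so QRA serves to identify the optimal size rather than as a fast method. For $|\alpha|<\epsilon$ and $\lambda\ge0$, define
$$
\rho_{\epsilon,\alpha}(\lambda)=\frac12\ln\max\Big\{1,\frac{\lambda(\lambda-2\alpha)}{\epsilon^2-\alpha^2}\Big\}.
$$
This quantity is positive exactly when $\lambda>\epsilon+\alpha$.

**Theorem 3.** *Suppose that $r=o(d)$ and $\|[u_1,\dots,u_r]\|\le1+o(1)$. With probability $1-o(1)$, Algorithm 1 satisfies $\|M-\widehat M\|\le(1+o(1))\epsilon$, and every stored index satisfies $j_i\le3d^2\exp(d\rho_{\epsilon,\alpha}(\lambda_i))$. The $o(1)$ terms do not depend on $\alpha$, $\epsilon$ or the weights $\lambda_i$.*

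### 4.2 Theoretical Analysis

Our main theorem shows that QRA is optimal once $\alpha$ is tuned.

**Theorem 4.** *Fix a sequence $\lambda_1\ge\lambda_2\ge\dots\ge0$ tending to zero, and let $\mathcal O_d\subset\mathbb S^d$ consist of the matrices with eigenvalues $\lambda_1,\dots,\lambda_d$. For $0<\epsilon<\lambda_1/2$,*
$$
\lim_{d\to\infty}\frac1d\ln\mathcal N(\mathcal O_d,\epsilon)=R(\epsilon):=\min_{0\le\alpha<\epsilon}\sum_i\rho_{\epsilon,\alpha}(\lambda_i).
$$
*If $f\to\infty$ and $f=o(d)$, then $\frac1d\ln\mathcal N_f(\mathcal O_d,\epsilon)\to\sum_i\rho_{\epsilon,0}(\lambda_i)$.*

The sum has negative right derivative at $\alpha=0$, so a ridge always helps. It diverges as $\alpha\to\epsilon$, so the allocation of RFD is never optimal in this range. For $\epsilon\ge\lambda_1/2$, the single center $\lambda_1I/2$ suffices. Below that threshold $\rho_{\epsilon,\alpha}(\lambda_1)\ge\frac12\ln2$, so the rate jumps from zero to at least half a bit per coordinate.

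The difficulty in the lower bound is that a center need not have a constant ridge. Its small eigenvalues may vary, and each eigenvector of the input may place its error where they suit it best. We show that this freedom gains nothing to first order. After scaling $\epsilon$ to one, the rate is at least that of the constant ridge $\alpha$ for which $\operatorname{artanh}\alpha$ is the average of $\operatorname{artanh}$ over the small eigenvalues.

For the worst case, let $\gamma$ be the root in $(0,1)$ of
$$
\ln(1+\gamma^{-2})=\frac2{1-\gamma^2},\qquad\text{and put}\qquad c_*=\frac{\gamma}{1-\gamma^4}. \tag{3}
$$
The left side of the equation decreases and the right side increases, so the root is unique. Evaluating at $1/2$ shows that $\gamma<1/2$. Numerically, $\gamma\approx0.34080$ and $c_*\approx0.34546$.

**Theorem 5.** *Suppose that $\epsilon\to0$ and $\epsilon d\to\infty$, and let $2/\epsilon\le f=o(d)$. Then*
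$$
\ln\mathcal N(\mathcal D_d,\epsilon)=(c_*+o(1))\frac d\epsilon,\qquad
\ln\mathcal N_f(\mathcal D_d,\epsilon)=\Big(\frac1e+o(1)\Big)\frac d\epsilon .
$$
*The first rate is attained by QRA with $\alpha=(\gamma+o(1))\epsilon$. Moreover, there is a distribution on $\mathcal D_d$ under which every ball of radius $\epsilon$ has probability at most $\exp(-(c_*-o(1))d/\epsilon)$.*

The last statement shows that randomization does not improve the constant. In bits, the two constants are $0.4983\ldots$ and $0.5307\ldots$. For a given number of bits, the ridge therefore multiplies the optimal error by $ec_*\approx0.939$. At error $\epsilon$, RFD stores about $d/(2\epsilon)$ real numbers, and the optimal code uses about $0.997$ bits for each of them.

## 5. Streaming Covariance Estimation by QRA

Theorem 5 concerns the size of the final summary. For independent rows, the same constant also governs the working memory. Suppose the rows are drawn independently from an unknown distribution on the unit ball, and the goal is to estimate $M=\mathbb E[aa^\top]$. Memory is the number of bits carried from one row to the next. Computation and read-only randomness are free, and the estimate is decoded from the final memory state.

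**Theorem 6.** *Suppose that $\epsilon\ln d\to0$ and $\epsilon d/\ln d\to\infty$, and put $S_*=c_*d/(\epsilon\ln2)$. There is a one-pass algorithm that reads $d^{O(1)}$ rows, uses $(1+o(1))S_*$ bits, and has error at most $\epsilon$ with probability $1-o(1)$ for every distribution. Conversely, fix $\eta>0$. For every algorithm using at most $(1-\eta)S_*$ bits, there is a distribution on which it reaches error $\epsilon$ with probability $o(1)$, however many rows it reads.*

The algorithm uses the fact that QRA encodes the directions independently. It computes one direction accurately, quantizes it, and reuses the workspace for the next.

## 6. Conclusions

We have determined how far the approximation guarantee of RFD can be improved. For continuous sketches, its factor $1/2$ is optimal up to an exact parameter threshold. For unrestricted sketches, a low-rank matrix plus a constant ridge attains the optimal number of bits, with a smaller ridge than RFD uses. When the rows arrive in adversarial order, Theorem 5 remains a lower bound on working memory, but we do not prove a matching one-pass upper bound. The exact constant in that model remains open.

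## Appendix A. The Proof of Theorem 1

Let $P$ consist of the first $m$ columns of $I_d$, and let
$$
\mathcal L=\{X\in\mathbb R^{d\times m}:P^\top X\text{ is symmetric}\}.
$$
This space has dimension $N_m$ and contains $MP$ for every $M\in\mathbb S^d$.

**Lemma 1.** *There is a continuous map $X\mapsto A_X\in\mathbb R^{m\times d}$ on $\{X\in\mathcal L:\|X\|<1\}$ such that $\|A_X\|\le1$ and $A_X^\top A_XP=(P+X)/2$.*

*Proof.* Put $Y=(P+X)/2$. Then $P^\top Y$ is symmetric and positive definite. Define $A_X=(P^\top Y)^{-1/2}Y^\top$, so that $A_X^\top A_XP=Y$. Since $P^\top Y-Y^\top Y=(I-X^\top X)/4\succeq0$, we have $A_XA_X^\top\preceq I$. ∎

Assume (a) and fix $0<\theta<1$. The Borsuk–Ulam theorem, applied on the sphere $\|X\|=\theta$ of $\mathcal L$, gives $X$ with $\phi(A_X)=\phi(A_{-X})$. By Lemma 1,
$$
(A_X^\top A_X-A_{-X}^\top A_{-X})P=X .
$$
Thus two covariance matrices at distance at least $\theta$ receive the same estimate, and one of the errors is at least $\theta/2$. Now let $\theta\to1$.

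Assume (b), and suppose that all errors are at most $\epsilon<1/2$. Choose $2\epsilon<\theta<1$. The continuous map $h(X)=(2\widehat M(A_X)-I)P$ takes values in $\mathcal L$ and satisfies $\|h(X)-X\|\le2\epsilon$. If $Z\in\mathcal L$ and $\|Z\|\le\theta-2\epsilon$, then $X\mapsto Z+X-h(X)$ maps the closed $\theta$-ball of $\mathcal L$ into itself. Brouwer's theorem gives a fixed point, at which $h(X)=Z$. An affine image of the range of $\widehat M$ therefore contains a ball of dimension $N_m$, contradicting (b). ∎

## Appendix B. The Proof of Theorem 2

The set $\mathcal FP=\{MP:M\in\mathcal F\}$ is semialgebraic of dimension less than $N_m$, so it is not dense in $\mathcal L$. Choose $Z\in\mathcal L$ at distance greater than some $\delta>0$ from it. Fix $\theta\in(0,1)$ with $\theta>2c$.

We supply the rows in blocks of $m$. After $n$ blocks, put $Y_n=(\widehat M_{mn}-n\delta I)P$. This matrix lies in $\mathcal FP$, so $\|Z-Y_n\|>\delta$. The next block is $\sqrt{2\delta}\,A_{X_n}$, where
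$$
X_n=\theta\,\frac{Z-Y_n}{\|Z-Y_n\|}.
$$
Let $e_n$ be the sum of the update errors during this block. Lemma 1 gives $\|Y_{n+1}-Y_n-\delta X_n\|\le e_n$, and hence
$$
\|Z-Y_{n+1}\|\le\|Z-Y_n\|-\theta\delta+e_n .
$$
After $n$ blocks, the update errors total at least $n\theta\delta-\|Z\|$, while $\|A\|_F^2\le2\delta mn$. The claim follows for large $n$. ∎

## Appendix C. The Proof of Theorem 3

Scale so that $\epsilon=1$. The cap $\langle z,u_i\rangle\ge\sqrt{1-s_i}$ projects onto a $(d-1)$-dimensional ball of radius $\sqrt{s_i}$. If $\omega_d$ is the volume of the unit ball, then $\omega_d\le2\omega_{d-1}$, and the cap has probability at least
$$
\frac{\omega_{d-1}s_i^{(d-1)/2}}{d\,\omega_d}\ge\frac{s_i^{d/2}}{2d}.
$$
Therefore $j_i\le3d^2s_i^{-d/2}$ except with probability $e^{-d}$. A union bound proves the claim about the indices.

Write $z_{ij_i}=\sqrt{1-s_i'}\,u_i+\sqrt{s_i'}\,\xi_i$, where $s_i'\le s_i$. The vectors $\xi_i$ are independent, and $\xi_i$ is uniform on the unit sphere of $u_i^\perp$. Let $U=[u_1,\dots,u_r]$, let $\Xi$ have columns $\xi_i$, and put $V=[U,\Xi]$. Then
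$$
M-\widehat M+\alpha I=VKV^\top ,
$$
where $K$ is block diagonal up to a permutation. Each stored direction contributes a $2\times2$ block with eigenvalues (2) for $s=s_i'$. Each other direction contributes the scalar $\lambda_i\in[0,1+\alpha]$. Thus the spectrum of $K$ lies in $[\alpha-1,\alpha+1]$. This interval contains zero, so
$$
(\alpha-1)\|V\|^2I\preceq VKV^\top\preceq(\alpha+1)\|V\|^2I .
$$
It suffices to prove that $\|V\|\le1+o(1)$.

Represent $\xi_i$ as the normalization of $g_i-u_iu_i^\top g_i$, where the $g_i$ are the columns of a standard Gaussian matrix $G$. The singular values of an $n\times k$ standard Gaussian matrix with $n\ge k$ lie within $\sqrt k+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). Take $t=d^{1/4}$. With probability $1-o(1)$, all singular values of $G$ are $(1+o(1))\sqrt d$, and
$$
\|U^\top G\|\le\|U\|(2\sqrt r+t)=o(\sqrt d).
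$$
On this event $\max_i|u_i^\top g_i|=o(\sqrt d)$. Hence the matrix with columns $u_iu_i^\top g_i$ has norm $o(\sqrt d)$, and all normalizing factors are $(1+o(1))\sqrt d$. It follows that $\|\Xi\|\le1+o(1)$ and $\|U^\top\Xi\|=o(1)$. Finally,
$$
\|V\|^2\le\max\{\|U\|^2,\|\Xi\|^2\}+\|U^\top\Xi\|\le1+o(1).\qquad∎
$$

## Appendix D. The Proof of Theorem 4

We begin with a known fact about random frames, and then prove two lemmas that give the lower bound. Let $\mathcal B$ be the spectral-norm unit ball of $\mathbb R^{n\times k}$.

**Lemma 2** (Eaton, 1989, Chapter 7). *Let $U\in\mathbb R^{d\times k}$ be a uniformly random matrix with orthonormal columns. Let $J\in\mathbb R^{d\times n}$ be fixed with orthonormal columns, where $n\ge k$ and $f=d-n\ge k+1$. Then $W=J^\top U$ has density proportional to $\det(I-W^\top W)^{(f-k-1)/2}$ on $\mathcal B$.*

In particular, $W$ is uniform on $\mathcal B$ when $f=k+1$. In general, the displayed function is at most one everywhere and at least $(1-t^2)^{kf/2}$ on $t\mathcal B$. Hence, for $s>0$ and $0<t<1$,
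$$
\Pr(\|W\|\le s)\le(s/t)^{nk}(1-t^2)^{-kf/2}. \tag{4}
$$

**Lemma 3.** *Let $U\in\mathbb R^{d\times k}$ and $J\in\mathbb R^{d\times n}$ have orthonormal columns, and let $\Lambda\succ0$ and $D$ be diagonal. Suppose that $\|U\Lambda U^\top-C\|\le1$ and $CJ=JD$. Then $X=J^\top U\Lambda^{1/2}$ satisfies*
$$
XX^\top\preceq I+D,\qquad X\Lambda X^\top\preceq I-D^2+DXX^\top+XX^\top D. \tag{5}
$$
*Suppose also that $\|D\|<1$ and that $X$ has full column rank. Then there is a $k\times k$ matrix $H$ whose eigenvalues are real and at least one, with $\|H\|\le1+\|(X^\top X)^{-1}\|$, such that*
$$
L_H(X)^\top L_H(X)\preceq H+H^\top-\Lambda,\qquad\text{where } L_H(X)=(I-D^2)^{-1/2}(XH-DX). \tag{6}
$$

*Proof.* Put $E=U\Lambda U^\top-C$. The two inequalities in (5) are $J^\top EJ\preceq I$ and $J^\top E^2J\preceq I$, written out. Define
$$
S=X^\top(I-D^2)^{-1}X,\qquad S_+=X^\top(I+D)^{-1}X,\qquad H=I+S^{-1}(I-S_+).
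$$
The first inequality in (5) gives $0\preceq S_+\preceq I$, so $H-I$ is similar to a positive semidefinite matrix. The norm bound follows from $S\succeq X^\top X$.

Let $Z=(I-D^2)^{-1}(XH-DX)$. Since $X^\top(I-D^2)^{-1}DX=S-S_+$, we have
$$
X^\top Z=SH-S+S_+=I .
$$
Therefore $Q=L_H(X)^\top L_H(X)=Z^\top(I-D^2)Z$ satisfies
$$
Q=Z^\top(XH-DX)=H-Z^\top DX .
$$
Multiplying the second inequality in (5) by $Z^\top$ on the left and $Z$ on the right gives $\Lambda\preceq Q+(H-Q)+(H^\top-Q)$, which is (6). ∎

The *hyperbolic mean* of $\beta_1,\dots,\beta_n\in(-1,1)$ is $\tanh\big(\frac1n\sum_l\operatorname{artanh}\beta_l\big)$.

**Lemma 4.** *Fix $\lambda_1\ge\dots\ge\lambda_r\ge0$ and $0<\epsilon_0<1$. Let $M=\sum_{i\le r}\lambda_iu_iu_i^\top$, where $u_1,\dots,u_r$ is a uniformly random orthonormal frame. Let $C=C_d$ be matrices for which the event $\|M-C\|\le\epsilon_0$ is nonempty. By Weyl's inequality, the $d-r$ smallest eigenvalues of $C$ lie in $[-\epsilon_0,\epsilon_0]$. If their hyperbolic mean tends to $\alpha$, then*
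$$
\limsup\frac1d\ln\Pr(\|M-C\|\le\epsilon_0)\le-\sum_{i\le r}\rho_{1,\alpha}(\lambda_i).
$$

*Proof.* Let $k$ be the number of indices with $\lambda_i>1+\alpha$. If $k=0$ there is nothing to prove. Otherwise put $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$.

*Step 1: removing the small eigenvalues.* Condition on $u_{k+1},\dots,u_r$ and compress both matrices to the orthogonal complement of these vectors. In this space, of dimension $d-r+k$, the frame $U=[u_1,\dots,u_k]$ is uniform. The event implies $\|U\Lambda U^\top-C'\|\le\epsilon_0$, where $C'$ is the compression of $C$. We may assume that this is possible for some $U$.

Let $n=d-r-1$. Let $\beta_1,\dots,\beta_n$ be the $n$ smallest eigenvalues of $C'$, with eigenvector matrix $J$, and put $D=\operatorname{diag}(\beta_l)$. Weyl's inequality gives $\|D\|\le\epsilon_0$. The function $\operatorname{artanh}$ is increasing and bounded on $[-\epsilon_0,\epsilon_0]$. Cauchy interlacing therefore shows that the hyperbolic mean $\beta$ of the $\beta_l$ tends to $\alpha$, uniformly in the conditioning. By Lemma 2, $W=J^\top U$ is uniform on $\mathcal B$. Put $X=W\Lambda^{1/2}$.

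*Step 2: reduction to finitely many matrices $H$.* Fix $\delta>0$ and a $\delta$-net of the unit sphere in $\mathbb R^k$. If the smallest singular value of $W$ is at most $\delta$, then $\|Wv\|\le2\delta$ for some net point $v$. Applying (4) to the single column $Uv$ with $t=1/2$ bounds the probability of this by $O((4\delta)^n)$. Choose $\delta$ with $\ln(4\delta)<-\sum_i\rho_{1,\alpha}(\lambda_i)$, so that this case can be ignored.

In the remaining case, Lemma 3 provides $H$ in a bounded set that does not depend on $d$. We may take this set to contain only matrices that have real eigenvalues at least one and satisfy $H+H^\top\succeq\Lambda$. Both sides of (6) are Lipschitz in $H$ on this set, uniformly in $d$, because $\|X\|^2\le\lambda_1$ and $\|D\|\le\epsilon_0$. So for each $\eta>0$ there is a finite subset, independent of $d$, that contains some $H$ with
$$
L_H(X)^\top L_H(X)\preceq\Gamma:=H+H^\top-\Lambda+\eta I. \tag{7}
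$$
Note that $\Gamma\succ0$. It remains to bound the probability of (7) for one fixed $H$.

*Step 3: the volume.* The matrix $X$ is uniform on $\mathcal B\Lambda^{1/2}$, and (7) says that $L_H(X)\in\mathcal B\Gamma^{1/2}$. Since $L_H$ is linear, the probability is at most
$$
\frac{(\det\Gamma)^{n/2}}{(\det\Lambda)^{n/2}\det L_H}.
$$
The map $L_H$ acts separately on each row. If $h_1,\dots,h_k\ge1$ are the eigenvalues of $H$, then
$$
\det L_H=\prod_{l=1}^n\prod_{i=1}^k\frac{h_i-\beta_l}{\sqrt{1-\beta_l^2}} .
$$
With $\beta_l=\tanh\tau$, a factor equals $\frac{h_i-1}2e^\tau+\frac{h_i+1}2e^{-\tau}$, which is log-convex in $\tau$. Jensen's inequality gives
$$
\det L_H\ge\Big(\frac{\det(H-\beta I)}{(1-\beta^2)^{k/2}}\Big)^n .
$$

*Step 4: eliminating $H$.* Put $\Gamma'=\Lambda-(2\beta+\eta)I$. Since $\lambda_k>1+\alpha>2\alpha$, we have $\Gamma'\succ0$ for small $\eta$ and large $d$. The matrix $\Sigma=(\Gamma+\Gamma')/2$ is the symmetric part of $H-\beta I$, and
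$$
\det\Gamma\,\det\Gamma'\le(\det\Sigma)^2\le\det(H-\beta I)^2 .
$$
The first inequality is concavity of $\ln\det$. The second is the Ostrowski–Taussky inequality, which holds because $\det(I+K)\ge1$ for every real skew-symmetric $K$. Combining this with Step 3, the probability of (7) is at most
$$
\prod_{i=1}^k\Big(\frac{1-\beta^2}{\lambda_i(\lambda_i-2\beta-\eta)}\Big)^{n/2}.
$$
Sum over the finitely many $H$, let $d\to\infty$, and then let $\eta\to0$. ∎

We now prove the theorem. The sum defining $R$ has locally finitely many nonzero terms and is continuous in $(\epsilon,\alpha/\epsilon)$. It diverges as $\alpha/\epsilon\to1$, locally uniformly for $\epsilon\in(0,\lambda_1/2)$. Hence the minimum is attained, and $R$ is continuous on this interval.

*Lower bound.* Take $\epsilon<\epsilon'<\lambda_1/2$ and scale so that $\epsilon'=1$. Choose $r$ with $\epsilon_0:=\epsilon+\lambda_{r+1}<1$. If a uniformly rotated element of $\mathcal O_d$ is within $\epsilon$ of $C$, then its truncation to the first $r$ eigenvectors is within $\epsilon_0$ of $C$. Every sequence of centers whose balls meet $\mathcal O_d$ has a subsequence to which Lemma 4 applies. For every $|\alpha|<1$,
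$$
\sum_{i\le r}\rho_{1,\alpha}(\lambda_i)\ge\sum_{i\le r}\rho_{1,|\alpha|}(\lambda_i)\ge R(\epsilon'),
$$
because $\rho_{1,|\alpha|}(\lambda_i)=0$ for $i>r$. Thus every $\epsilon$-ball has probability at most $\exp(-d(R(\epsilon')-o(1)))$, and $\mathcal N(\mathcal O_d,\epsilon)$ is at least the reciprocal. Let $\epsilon'\downarrow\epsilon$. For centers of rank $o(d)$, the hyperbolic mean tends to zero, which gives the second lower bound.

*Upper bound.* We use the following observation. Let $\mathcal K\subset\mathbb S^d$ consist of matrices of norm $O(1)$. Suppose a random set of at most $L$ centers comes within $\epsilon$ of each fixed member of $\mathcal K$ with probability at least $1/2$. Then, for large $d$,
$$
\mathcal N(\mathcal K,\epsilon+d^{-2})\le d^3L. \tag{8}
$$
Indeed, $\mathcal K$ has a $d^{-2}$-net of size $\exp(O(d^2\ln d))$, and $d^3$ independent copies of the random set cover this net with positive probability.

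Take $\epsilon'<\epsilon$ and $r$ with $\lambda_{r+1}<\epsilon-\epsilon'$. Apply Theorem 3 to the first $r$ eigenvectors, with accuracy $\epsilon'$ and the minimizing $\alpha$. The indices allowed by that theorem yield at most $(3d^2)^r\exp(dR(\epsilon'))$ outputs. Use (8) and let $\epsilon'\uparrow\epsilon$. With $\alpha=0$ the outputs have rank at most $r$, which gives the second upper bound. ∎

## Appendix E. The Proof of Theorem 5

Put $\lambda_*=\gamma+1/\gamma$.

*Upper bounds.* The function $\lambda\mapsto\frac12\ln\frac{\lambda(\lambda-2\gamma)}{1-\gamma^2}$ is concave for $\lambda>2\gamma$. At $\lambda_*$ its derivative is $c_*$, and by (3) its value is $\frac12\ln(1+\gamma^{-2})=c_*\lambda_*$. Its tangent there passes through the origin. Together with $\ln x\le x/e$, this gives, for all $\lambda\ge0$,
$$
\rho_{\epsilon,\gamma\epsilon}(\lambda)\le\frac{c_*\lambda}\epsilon,\qquad\rho_{\epsilon,0}(\lambda)\le\frac\lambda{e\epsilon}. \tag{9}
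$$
Round the eigenvalues of $M\in\mathcal D_d$ down to multiples of $\sqrt{\epsilon/d}=o(\epsilon)$. At most $\sqrt{d/\epsilon}=o(d)$ remain nonzero, and each takes one of at most $d+1$ values. Apply Theorem 3 with $\alpha=\gamma\epsilon$. At most $1/\epsilon$ directions are stored, so by (9) the number of outputs is at most
$$
\big(3d^2(d+1)\big)^{1/\epsilon}\exp(c_*d/\epsilon)=\exp\big((c_*+o(1))d/\epsilon\big).
$$
By (8), we obtain a cover of this size and radius $(1+o(1))\epsilon$. Apply this with $(1-\eta)\epsilon$ in place of $\epsilon$, and let $\eta\to0$. Taking $\alpha=0$ instead gives the constant $1/e$, with centers of rank at most $2/\epsilon$.

*Lower bound for arbitrary centers.* Let $r=\lfloor1/(\lambda_*\epsilon)\rfloor$, and let $M=\lambda_*\epsilon\,UU^\top\in\mathcal D_d$, where $U\in\mathbb R^{d\times r}$ is a uniformly random frame. Fix $C$. Let $J$ and $D$ correspond to the $n=d-r-1$ smallest eigenvalues of $C/\epsilon$.

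Suppose that $\|M-C\|\le\epsilon$. Then $\|D\|\le1$ by Weyl's inequality, and (5) holds with $\Lambda=\lambda_*I$. Let $x$ be the largest eigenvalue of $XX^\top$, let $z$ be a corresponding unit eigenvector, and put $b=z^\top Dz$. Evaluating (5) at $z$ gives $x\le2$ and
$$
\lambda_*x\le1-\|Dz\|^2+2bx\le1-b^2+2bx\le1+x^2 .
$$
Thus $(x-\gamma)(x-1/\gamma)\ge0$. Since $1/\gamma>2$, we conclude that $x\le\gamma$. Equivalently, $W=J^\top U$ satisfies $\|W\|^2\le\gamma/\lambda_*=(1+\gamma^{-2})^{-1}$. By Lemma 2, $W$ is uniform on the unit ball of $\mathbb R^{n\times r}$, so
$$
\Pr(\|M-C\|\le\epsilon)\le(1+\gamma^{-2})^{-r(d-r-1)/2}=\exp\big(-(c_*-o(1))d/\epsilon\big). \tag{10}
$$

*Lower bound for low-rank centers.* Now take $r=\lfloor1/(e\epsilon)\rfloor$ and $M=e\epsilon\,UU^\top$. If $C$ has rank at most $f$, let $J$ consist of $n=d-f$ orthonormal vectors in its kernel. With $D=0$, the second inequality in (5) gives $\|W\|\le1/e$. By (4), for every fixed $t\in(0,1)$ this has probability at most
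$$
(et)^{-rn}(1-t^2)^{-rf/2}=\exp\big(-(1+\ln t-o(1))\,rd\big).
$$
Letting $t\to1$ completes the proof. ∎

## Appendix F. The Proof of Theorem 6

*Lower bound.* Draw $U$ as in (10), and let each row be uniform on the $r$ vectors $\sqrt{r\lambda_*\epsilon}\,u_i$. These lie in the unit ball and have second moment $M=\lambda_*\epsilon UU^\top$. Once its random bits are fixed, an algorithm with $S$ bits of memory has at most $2^S$ outputs. By (10), its success probability averaged over $U$ is at most $2^{S-(1-o(1))S_*}$. This proves the converse.

*Upper bound.* It suffices to reach error $(1+o(1))\epsilon$ and then rescale $\epsilon$ as in Appendix E. We use a shifted Nyström approximation, as in Tropp et al. (2017). Put
$$
p=\big\lceil\epsilon^{-1}(\epsilon d/\ln d)^{1/4}\big\rceil,\qquad q=2p+1,\qquad M'=M+d^{-2}I .
$$
Then $p\epsilon\to\infty$, $q=o(d)$ and $(d+q^2)\ln d=o(d/\epsilon)$. Let $\Omega$ be an orthonormal basis for the range of a read-only $d\times q$ Gaussian matrix, and set
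$$
\widetilde M=M'\Omega(\Omega^\top M'\Omega)^{-1}\Omega^\top M'\preceq M' .
$$
For any $d\times d$ matrix $B$, let $\Pi$ project onto the range of $B\Omega$. Theorem 10.6 of Halko et al. (2011), with target rank $p$ and oversampling $p+1$, gives
$$
\mathbb E\|(I-\Pi)B\|\le2\sigma_{p+1}(B)+\frac{e\sqrt{2p+1}}{p+1}\|B\|_F\le\frac{6\|B\|_F}{\sqrt p}.
$$
For $B=M'^{1/2}$, we have $\|M'-\widetilde M\|=\|(I-\Pi)B\|^2$ and $\|B\|_F^2\le2$. By Markov's inequality, $\|M-\widetilde M\|=o(\epsilon)$ with probability $1-o(1)$.

The stream provides approximate matrix–vector products. Let $y$ be determined by the current memory and the read-only randomness, with $\|y\|\le2d$. Average $a(a^\top y)+d^{-2}y$ over $d^{30}$ fresh rows, rounding the coordinates of each term to multiples of $d^{-12}$. This uses $O(d\ln d)$ bits. By Chebyshev's inequality, the result is within $d^{-10}$ of $M'y$, except with probability $O(d^{-8})$. We use $O(q^2)$ such products, so all succeed with probability $1-o(1)$. The algorithm has three stages.

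1. Compute the columns of $M'\Omega$ one at a time, and store a symmetric $q\times q$ matrix $K$ within $O(d^{-9})$ of $\Omega^\top M'\Omega$. Since $\Omega^\top M'\Omega\succeq d^{-2}I$, we have $\|K^{-1/2}\|\le2d$. The matrix $Y=M'\Omega K^{-1/2}$ satisfies $\|YY^\top-\widetilde M\|=O(d^{-7})$.

2. Compute the columns of $Y$ two at a time, and store a symmetric matrix $K'$ within $O(d^{-9})$ of $Y^\top Y$. Let $Q$ be an orthogonal matrix that diagonalizes $K'$, chosen as a function of $K'$.

3. Compute the columns of $YQ$ one at a time. Write each computed column as $\sqrt{\lambda_i}\,u_i$ with $\|u_i\|=1$. Discard it if $\lambda_i<d^{-3}$. Otherwise round $\lambda_i$ down to a multiple of $d^{-3}$, process $(\lambda_i,u_i)$ by Algorithm 1 with $\alpha=\gamma\epsilon$, and erase the column.

The matrix $X$ of columns computed in Stage 3 is within $d^{-9}$ of $YQ$. Therefore $\|XX^\top-\widetilde M\|=O(d^{-7})$, and $X^\top X$ is within $O(d^{-9})$ of a diagonal matrix. Discarding and rounding change $XX^\top$ by at most $qd^{-3}=o(\epsilon)$. The remaining unit vectors have Gram matrix $I+O(d^{-6})$, and their weights sum to at most $1+o(1)$. They are independent of the vectors $z_{ij}$, because the stored indices are never used in computing $X$.

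Theorem 3 now gives error $(1+o(1))\epsilon$ with probability $1-o(1)$. By (9), the stored weights and indices occupy $(1+o(1))S_*$ bits. The matrices $K$ and $K'$, the counters and the working vectors occupy $O((d+q^2)\ln d)=o(S_*)$ bits. The algorithm aborts if it would exceed this budget, which happens with probability $o(1)$. ∎
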